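# Sharp Bounds for Balancing Domain Decomposition by Constraints on the Corner Displacements of Plates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sided condition number estimates are proved for the BDDC preconditioner for a clamped plate, discretized by the reduced HCT or the DKT element, when only the transverse displacements at substructure corners are constrained. For shape-regular polygonal substructures and weights given by counts, the condition number is of exact order $L^2+\mu L$, where $L=1+\log(H/h)$ and $\mu$ depends only on the partition. The bound $CL^2$, stated for corner displacement constraints by Mandel and Dohrmann, thus depends on the geometry. It holds for uniformly convex angles meeting three at a time, and it fails for squares. For the half-turn tiling by a quadrilateral with no straight angle, $\mu$ is of order $1$ if the quadrilateral is nonconvex, $H^{-4}$ if it has exactly one pair of parallel sides, and $H^{-2}$ otherwise. On squares, no admissible weights and no coarse matrix with the same sparsity pattern give a condition number of order below $H^{-2}$.

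**Keywords.** Iterative substructuring, BDDC, plate bending, lower bounds, coarse space, discrete Korn inequality

**AMS Subject Classification.** 65N55, 65F10, 65N30, 52C25

## 1 Introduction

This paper determines the order of the condition number $\kappa$ of Dohrmann's preconditioner [7], now called BDDC, for a clamped plate whose coarse degrees of freedom (dofs) are the transverse displacements at the corners. Mandel and Dohrmann [11, Theorem 11] state the bound $\kappa\le C(1+\log^2(H/h))$ for constraints on corner displacements. We show that, when the rotations are left unconstrained, the bound is false for square substructures. We also characterize the partitions on which it is true and compute the loss on others.

Le Tallec, Mandel, and Vidrascu [10] showed that fixing the corner displacements in the local problems suffices for Balancing Domain Decomposition. Brenner and Sung [3] treated nonconforming elements. These methods use the exact energy on the coarse space, and our results do not affect them. BDDC obtains a sparser coarse matrix by using the sum of the substructure energies instead. If the corner rotations are also constrained, the polylogarithmic bound follows from the analysis of FETI-DP by Mandel and Tezaur [14] and the spectral equivalence of Mandel, Dohrmann, and Tezaur [12]. Recent methods for fourth order problems, such as that of Takacs [18], likewise constrain derivatives.

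The lower bounds of Brenner and Sung [4, 5] and Brenner and He [2] concern the dependence on $H/h$ for second order problems. Corner selection algorithms, e.g., [16], are designed to exclude mechanisms that make the coarse matrix singular. The effect studied here is a quantitative form of such a mechanism. It resembles the loss of Korn's inequality for nonconforming elements found by Falk and Morley [8].

Under the regularity assumptions of Section 2.1, with weights given by counts, our main estimate is
$$\kappa\approx L^2+\mu L,\qquad L=1+\log(H/h).\tag{1}$$
The number $\mu$ measures how easily the partition folds when the substructures are rigid panels joined at their corners. For domains of diameter of order one we obtain the following values.

| Partition | $\mu$ |
|---|---|
| Three angles, each at most $\pi-\gamma$, at every interior corner | $O(1)$ |
| An angle of at least $\pi+\gamma$ at every interior corner | $O(1)$ |
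| Tiling by a nonconvex quadrilateral | $O(1)$ |
| Tiling by a parallelogram, or by a convex quadrilateral without parallel sides | $\approx H^{-2}$ |
| Tiling by a trapezoid that is not a parallelogram | $\approx H^{-4}$ |
| Any partition with an interior corner surrounded by floating triangles | $\infty$ |

Here $\gamma>0$ is fixed. The first row includes honeycombs and nondegenerate Voronoi partitions. In the first three rows, the usual bound holds with one third of the usual coarse dofs.

Section 2 describes the method, and Section 3 proves (1). Section 4 bounds $\mu$ from above by means of a discrete Gaussian curvature. Section 5 gives the lower bounds, including one for every coarse matrix with the BDDC sparsity pattern on squares. Section 6 relates the results to the computations in [11].

## 2 Formulation of the method

### 2.1 The plate problem and assumptions

The plate occupies a polygonal domain $\Omega$, which may depend on $H$, and is clamped on all of $\partial\Omega$. It is divided into simple polygons $\Omega_1,\dots,\Omega_N$, whose vertices and sides are called corners and edges. Straight angles are permitted. We assume the following, with a fixed $\gamma>0$.

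- **(A1)** Substructures meet only in common corners and whole common edges. Every interior corner, that is, every corner not on $\partial\Omega$, belongs to at least three substructures.
- **(A2)** Each substructure has at most $1/\gamma$ edges, with lengths in $[\gamma H,H/\gamma]$ and angles in $[\gamma,2\pi-\gamma]$. Disjoint edges of the partition are at least $\gamma H$ apart.
- **(A3)** A substructure that touches $\partial\Omega$ has an edge on $\partial\Omega$. Such substructures are called *fixed* and the others *floating*. At least one is floating.
- **(A4)** The substructures are unions of elements of a quasi-uniform, shape-regular triangulation with maximal diameter $h$. The corners are nodes, and $H/h$ exceeds a sufficiently large constant.

The constants implied by $\lesssim$, $\approx$, and $O(\cdot)$, and the constants $c,C>0$, depend only on $\gamma$, the mesh regularity, and the material. Put $\rho=\gamma H/4$. The open discs $B(x,2\rho)$ about the interior corners are disjoint, and each meets only the edges that end at $x$. Let $\chi_x$ be a smooth function supported in $B(x,2\rho)$ and equal to one on $B(x,\rho)$, with derivatives of order $k\le2$ bounded by $CH^{-k}$.

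The dofs at a node are the displacement and the two rotations, which we identify with the gradient. A dof vector is identified with the $C^1$ reduced HCT function that has these dofs. Writing $|\cdot|_{2,G}$ for the $H^2(G)$ seminorm, the substructure stiffness matrices satisfy
$$u^TK_iu\approx|u|_{2,\Omega_i}^2 .\tag{2}$$
This holds for both elements by scaling, because the null space of an element matrix consists of the affine functions, cf. [10]. We use no other property of $K_i$.

We need several standard inequalities. Let $I_h$ be nodal interpolation, $T$ an element with vertices $a,a'$, and $u$ a finite element function. Then
$$|I_hf|_{2,T}\lesssim h\|\nabla^2f\|_{L^\infty(T)},\qquad f\in W^{2,\infty}(T),\tag{3}$$
$$|\nabla u(a)-\nabla u(a')|\lesssim h\|\nabla^2u\|_{L^\infty(T)}\lesssim|u|_{2,T}.\tag{4}$$
The discrete Sobolev inequality [1], applied to the continuous piecewise polynomial $\nabla u$, gives
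$$|\nabla u(x)-\nabla u(y)|^2\lesssim L|u|_{2,\Omega_i}^2,\qquad x,y\in\overline\Omega_i.\tag{5}$$
By (A2), the rescaled substructures are uniformly Lipschitz. Hence, for a finite element function $w_i$ on $\Omega_i$ that satisfies the boundary conditions, there is an affine $p_i$, equal to zero if $\Omega_i$ is fixed, such that
$$\|w_i-p_i\|_{L^\infty(\Omega_i)}+\|\nabla(w_i-p_i)\|_{L^2(\Omega_i)}\lesssim H|w_i|_{2,\Omega_i}.\tag{6}$$
Together with (5), this implies
$$\|\nabla(w_i-p_i)\|_{L^\infty(\Omega_i)}^2\lesssim L|w_i|_{2,\Omega_i}^2.\tag{7}$$

### 2.2 The preconditioner

Let $\widetilde W$ be the space of tuples $w=(w_i)$ of local finite element functions that satisfy the boundary conditions and have a common displacement at every corner. Put $|w|^2=\sum_iw_i^TK_iw_i$. Let $\mathcal Cw\in\mathbb R^{n_c}$ list the displacements at the interior corners, and let $C_i$ be the local version of $\mathcal C$. The coarse matrix is given by
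$$u^TK_{cc}u=\min\{|w|^2:\ w\in\widetilde W,\ \mathcal Cw=u\}.$$
Every substructure has three noncollinear corners. So $K_{cc}$ is nonsingular exactly when $|\cdot|$ is a norm on $\widetilde W$.

Let $V\subset\widetilde W$ consist of the global finite element functions that are discrete harmonic, that is, of minimal energy for their interface dofs. Denote the energy operators on $V$ and $\widetilde W$ by $S$ and $\widetilde K$, and the restriction to $\Omega_i$ by $R_i$. We call weight matrices $W_i$ *admissible* if they satisfy conditions (9) and (13) of [11]:
$$\sum_iR_i^TW_iR_i=I,\qquad C_iz_i=0\implies\mathcal CR_i^TW_iz_i=0 .$$
They need not be diagonal. *Weights by counts* take the arithmetic mean of each shared dof.

Let $Ew\in V$ have the interface dofs of $\sum_iR_i^TW_iw_i$. Then $E$ is a projection onto $V$. Subtracting from $w$ a global function with the same corner values shows that $\mathcal CE=\mathcal C$. The preconditioner is $M=E\widetilde K^{-1}E^T$, see [12, 13]. The extreme eigenvalues of $MS$ satisfy
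$$\lambda_{\min}\ge1,\qquad\lambda_{\max}=\max_{w\ne0}|Ew|^2/|w|^2,\tag{8}$$
and $\kappa=\lambda_{\max}/\lambda_{\min}$. The inequality is in [13, Theorem 4.1]. The equality holds because $MS$ and $\widetilde K^{-1}E^TSE$ have the same nonzero eigenvalues. Finally, $\mathcal CE=\mathcal C$ gives $\mathcal CM\mathcal C^T=K_{cc}^{-1}$.

Let $s(u)$ be the least energy of a global finite element function with corner displacements $u$. Quadratic forms are extended to complex vectors as Hermitian forms.

**Lemma 1** *Let $M$ be any symmetric positive definite preconditioner for $S$, and let $\mathcal CM\mathcal C^T=B^{-1}$. Then $\lambda_{\min}\le s(u)/u^*Bu\le\lambda_{\max}$ for all $u\ne0$.*

**Proof.** The matrix of $s$ is $(\mathcal CS^{-1}\mathcal C^T)^{-1}$. Multiply $\lambda_{\min}S^{-1}\le M\le\lambda_{\max}S^{-1}$ by $\mathcal C$ and $\mathcal C^T$, and invert. ∎

## 3 Two-sided condition number bounds

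Let $\mathcal P$ be the space of tuples $p=(p_i)$ of affine functions with $p_i=0$ on the fixed substructures. For an edge $e$ with endpoints $x,y$, shared by $\Omega_i$ and $\Omega_j$, put
$$d_e=|\nabla p_i-\nabla p_j|,\qquad m_e=H^{-1}\big(|p_i(x)-p_j(x)|+|p_i(y)-p_j(y)|\big).$$
Thus $d_e$ measures the fold along $e$, and $m_e$ measures the mismatch at its ends. The component of $\nabla p_i-\nabla p_j$ tangential to $e$ is $O(m_e)$. By (A3), $d_e=m_e=0$ if $e$ touches $\partial\Omega$. Define the *folding constant* $\mu$ by
$$D(p)=\sum_ed_e^2,\qquad J(p)=\sum_em_e^2,\qquad\mu=\sup_{0\ne p\in\mathcal P}\frac{D(p)}{J(p)}.\tag{9}$$
Note that $D(p)=J(p)=0$ implies $p=0$, and that $\mu$ does not involve the fine mesh.

**Theorem 2** *Assume (A1)–(A4). The matrix $K_{cc}$ is singular if and only if $\mu=\infty$. If $\mu<\infty$, then*

*(i) $\kappa\gtrsim\mu$ for all admissible weights;*

*(ii) $\kappa\approx L^2+\mu L$ for weights by counts.*

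**Remark 3** The proof of [11, Theorem 11] bounds the extension by zero of an edge function $v$, with zero displacement at the endpoints, by $|\nabla v|_{H^{1/2}(\Gamma_{ij})}$. This fails for a rigid rotation about the edge, for which the seminorm vanishes. The quantity $D(p)$ accounts for these rotations. If the corner rotations are also constrained, then (7) gives $D(p)\lesssim L|w|^2$, and Lemma 5 below recovers the known bound $\kappa\lesssim L^2$.

We first relate $\mathcal P$ to $\widetilde W$. For $p\in\mathcal P$, let $\bar p(x)$ be the mean of the values $p_i(x)$ at the corner $x$.

**Lemma 4** *(a) If $w\in\widetilde W$ and $p$ is given by (6), then $J(p)\lesssim|w|^2$.*

*(b) For each $p\in\mathcal P$ there is $w\in\widetilde W$ with $\mathcal Cw=\bar p$ and $|w|^2\lesssim J(p)$, such that $\nabla w_i=\nabla p_i$ at all nodes of $\overline\Omega_i$ in the discs $B(x,\rho)$ about the interior corners.*

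*(c) For each $p\in\mathcal P$, $D(p)\lesssim s(\bar p)+J(p)$.*

**Proof.** Part (a) follows from (6), since $w_i=w_j$ at common corners.

For (b), take $w_i=p_i+\sum_x(\bar p(x)-p_i(x))I_h\chi_x$, summing over the interior corners of $\Omega_i$. By (3), $|I_h\chi_x|_{2,\Omega}^2\lesssim H^{-2}$, which gives the energy bound.

For (c), let $v$ attain $s(\bar p)$, and let $q_i$ approximate $v$ on $\Omega_i$ as in (6). Since $\nabla v$ is continuous, the trace inequality on a common edge gives $|\nabla q_i-\nabla q_j|\lesssim|v|_{2,\Omega_i}+|v|_{2,\Omega_j}$. Also, with maxima over the corners of $\Omega_i$,
$$|\nabla(p_i-q_i)|\lesssim H^{-1}\max|p_i-q_i|\lesssim H^{-1}\max|p_i-\bar p|+|v|_{2,\Omega_i}.$$
Square these inequalities and sum. ∎

**Lemma 5** *For weights by counts, $w\in\widetilde W$, and $p$ given by (6),*
$$|Ew|^2\lesssim L^2|w|^2+LD(p).$$

**Proof.** Fix $i$ and put $\omega_i^2=L\sum_k|w_k|_{2,\Omega_k}^2+\sum_ed_e^2$, summing over the substructures and interface edges that touch $\overline\Omega_i$. By (7), $|\nabla w_k-\nabla w_i|\lesssim\omega_i$ at every common node.

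Let $e$ be an edge shared with $\Omega_j$. We construct a finite element function $z_e$ on $\Omega_i$ that has the dofs of $w_j-w_i$ at the nodes inside $e$, has zero dofs at all other nodes of $\partial\Omega_i$, and satisfies
$$|z_e|_{2,\Omega_i}^2\lesssim L\omega_i^2.\tag{10}$$

Extend $w_j-p_j$ to the plane and add $p_j$. By (6), this gives an extension $Y$ of $w_j$ with $|Y|_{2,\mathbb R^2}\lesssim|w_j|_{2,\Omega_j}$. For each node $a$ of $\overline\Omega_i$, let $q_a$ be the $L^2$ projection of $Y$ onto affine functions on $B_a=B(a,2h)$. Define $\hat w$ on $\Omega_i$ by the dofs of $w_j$ at the nodes of the closed edge $e$, and by those of $q_a$ at any other node $a$.

For $a\in e$, an inverse inequality on an element of $\Omega_j$ at $a$ and the Bramble–Hilbert lemma give
$$h^{-1}|(w_j-q_a)(a)|+|\nabla(w_j-q_a)(a)|\lesssim h^{-2}\|Y-q_a\|_{L^2(B_a)}\lesssim|Y|_{2,B_a}.$$
For adjacent nodes $a,a'$, the same expression for $q_a-q_{a'}$ is bounded by a multiple of $|Y|_{2,B_a}+|Y|_{2,B_{a'}}$. Subtracting one $q_a$ on each element and summing, we get $|\hat w|_{2,\Omega_i}\lesssim|w_j|_{2,\Omega_j}$.

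The function $f=\hat w-w_i$ vanishes at both ends of $e$, and its gradient there is $O(\omega_i)$. By (5), $|\nabla f|\lesssim\omega_i$ on $\Omega_i$. Hence $|f|\lesssim\omega_ir$, where $r$ is the distance to the nearer end of $e$.

By (A2), there is a cutoff $\theta$, smooth except at the two ends, that equals one near the interior of $e$, vanishes near $\partial\Omega_i\setminus e$, and satisfies $|\nabla^k\theta|\lesssim r^{-k}$ for $k\le2$. Near each end it can be taken to be a function of the polar angle. Give $z_e$ zero dofs at the two ends and the dofs of $\theta f$ elsewhere.

On an element $T$ that contains neither end, we have $r\gtrsim h$, and (3) and (4) give
$$|z_e|_{2,T}^2\lesssim|f|_{2,T}^2+\omega_i^2\int_Tr^{-2}.$$
On the $O(1)$ remaining elements, the displacements are $O(h\omega_i)$ and the rotations are $O(\omega_i)$, so the energy is $O(\omega_i^2)$. Summation proves (10).

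The function $w_i+\frac12\sum_ez_e$ has the same dofs on $\partial\Omega_i$ as $Ew$, except for the corner rotations. These differ by $O(\omega_i)$, and the nodal basis function of a rotation has energy $O(1)$. Since $Ew$ is discrete harmonic, its energy on $\Omega_i$ is $O(L\omega_i^2)$. Now sum over $i$. ∎

**Proof of Theorem 2.** The elements of $\widetilde W$ with zero energy are exactly the $p\in\mathcal P$ with $J(p)=0$. This proves the first assertion.

Let $\mu<\infty$. Some edge separates a floating substructure from a fixed one, so some fixed substructure has an interior corner $x$. Let $u$ be the unit vector at $x$. Then $u^TK_{cc}u\gtrsim H^{-2}$ by (6), while the function $I_h\chi_x$ shows that $s(u)\lesssim H^{-2}$. By Lemma 1, $\lambda_{\min}\lesssim1$. Thus $\kappa\approx\lambda_{\max}$ for all admissible weights.

Let $p\in\mathcal P$, and take $w$ from Lemma 4(b). By Lemma 4(c) and Lemma 1,
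$$D(p)\lesssim\lambda_{\max}|w|^2+J(p)\lesssim\lambda_{\max}J(p),$$
which proves (i). The upper bound in (ii) follows from (8), Lemma 5, and Lemma 4(a).

For the lower bound, given $w\in\widetilde W$, let $G$ be the continuous piecewise linear field that interpolates $\nabla Ew$ at the nodes. By (4), $\|\nabla G\|_{L^2(\Omega)}\lesssim|Ew|$. If $\tau,\tau'$ are the unit directions of two edges leaving an interior corner $x$, the Cauchy inequality on circles gives
$$\int_h^{\rho/2}|G(x+r\tau)-G(x+r\tau')|^2\,\frac{dr}r\le2\pi\int_{B(x,\rho)}|\nabla G|^2 .\tag{11}$$

We first use a logarithmic test function, as is done for scalar problems in [4]. Place the origin at $x$. On one substructure $\Omega_i$ at $x$, let $w_i$ interpolate
$$\chi_x(y)\,y_1\log\big(H/\sqrt{|y|^2+h^2}\big),$$
and let the other components of $w$ vanish. All corner displacements are zero, so $w\in\widetilde W$. The second derivatives are $O(1/(|y|+h))$, so $|w|^2\lesssim L$.

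For $h\le r\le\rho/2$, the first component of $G$ equals $\frac12\log(H/r)+O(1)$ on an edge of $\Omega_i$ at $x$. It vanishes on a third edge at $x$, which exists by (A1). Hence (11) gives $|Ew|^2\gtrsim L^3$, and
$$\lambda_{\max}\gtrsim L^2.\tag{12}$$

Next, let $p\in\mathcal P$ and take $w$ from Lemma 4(b). Number the edges at $x$ counterclockwise as $e_1,\dots,e_\ell$, with directions $\tau_k$. Let $g_k$ be the gradient of $p$ in the sector that follows $e_k$, and put $\delta_k=g_k-g_{k-1}$, with cyclic indices.

In the range of (11), $G=\frac12(g_{k-1}+g_k)$ on $e_k$. The values on $e_k$ and $e_{k+1}$ therefore differ by $\frac12(\delta_k+\delta_{k+1})$, and
$$L\sum_k|\delta_k+\delta_{k+1}|^2\lesssim\int_{B(x,\rho)}|\nabla G|^2.$$
One of the angles, say that between $e_1$ and $e_2$, lies in $[\gamma,2\pi/3]$. Since $\delta_k\cdot\tau_k=O(m_{e_k})$,
$$|\delta_1|\lesssim|\delta_1\cdot\tau_1|+|\delta_1\cdot\tau_2|\lesssim|\delta_1+\delta_2|+m_{e_1}+m_{e_2}.$$
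The other jumps are bounded in turn by $|\delta_{k+1}|\le|\delta_k|+|\delta_k+\delta_{k+1}|$. Summing over the interior corners, we obtain
$$D(p)\lesssim L^{-1}|Ew|^2+J(p)\lesssim(L^{-1}\lambda_{\max}+1)J(p).$$
So $\mu L\lesssim\lambda_{\max}+L$, and (12) completes the proof. ∎

## 4 Verification of the polylogarithmic bound for two classes of partitions

Call an interior corner *regular* if exactly three edges meet there and all three angles are at most $\pi-\gamma$. Call it *pointed* if one of its angles is at least $\pi+\gamma$.

**Theorem 6** *Assume (A1)–(A4) and one of the following:*

*(a) each substructure has at most one interior corner that is not regular;*

*(b) every interior corner is pointed.*

*Then $\mu\lesssim1$. Consequently, $\kappa\approx L^2$ for weights by counts.*

**Remark 7** The functions with $J(p)=0$ are the polyhedral liftings of Maxwell [15]. Excluding such liftings is the key step in the work of Connelly, Demaine, and Rote [6] and, for pointed frameworks, of Streinu [17]. Here we need a quantitative statement that is uniform in $N$. It comes from a discrete form of the classical identity $\int\det\nabla^2u=0$ for clamped $u$.

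**Proof of Theorem 6.** Let $p\in\mathcal P$. At an interior corner $x$, keep the notation $e_k,\tau_k,g_k,\delta_k$. Let $\nu_k$ be $\tau_k$ turned counterclockwise by a right angle, and put $t_k=\delta_k\cdot\nu_k$. Both factors change sign when the edge is viewed from its other end, so $t_k$ depends only on the edge.

Write $g\wedge g'=\det(g,g')$ and define
$$\mathcal A_x=\sum_kg_{k-1}\wedge g_k=\sum_{k<l}\delta_k\wedge\delta_l .$$
This is twice the signed area of the closed polygon with sides $\delta_1,\dots,\delta_\ell$. In the first sum, an edge contributes opposite terms at its two ends. It contributes nothing if it touches $\partial\Omega$, because both gradients then vanish. Hence
$$\sum_x\mathcal A_x=0.\tag{13}$$

Put $D_x=\sum_k|\delta_k|^2$. Let $\varepsilon_x^2$ be the sum of $m_e^2$ over the interface edges that touch a substructure at $x$. Then $\sum_xD_x=2D(p)$ and $\sum_x\varepsilon_x^2\lesssim J(p)$.

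We have $\delta_k=t_k\nu_k+O(\varepsilon_x)$ and $\sum_k\delta_k=0$. Two of the normals make an angle in $[\gamma,2\pi/3]$. Adjusting their coefficients, we find $\hat t_k=t_k+O(\sum_lm_{e_l})$ with $\sum_k\hat t_k\nu_k=0$. If $\hat{\mathcal A}_x$ is formed from the sides $\hat t_k\nu_k$, then
$$|\mathcal A_x-\hat{\mathcal A}_x|\lesssim\varepsilon_xD_x^{1/2}+\varepsilon_x^2.\tag{14}$$

*Regular corners.* Here $\hat t_k=\lambda\sin\vartheta_k$ for some $\lambda$, where $\vartheta_k$ is the angle between the two edges other than $e_k$. Therefore
$$\hat{\mathcal A}_x=\lambda^2\sin\vartheta_1\sin\vartheta_2\sin\vartheta_3\gtrsim\sum_k\hat t_k^2,$$
and (14) gives
$$\mathcal A_x\ge cD_x-C\varepsilon_x^2.\tag{15}$$
Moreover, up to an error $O(\sum_lm_{e_l})$, each $t_k$ is a positive multiple of each of the others, with a factor $\approx1$.

*Other corners in case (a).* Let $x$ be an interior corner that is not regular. Walk from $e_k$ to $e_{k+1}$ around the substructure between them, avoiding $x$. If the walk does not meet $\partial\Omega$, it passes through a bounded number of corners, all regular. Hence
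$$t_{k+1}=c_kt_k+O(\varepsilon_x),\qquad0<c_k\approx1.$$
If the walk meets $\partial\Omega$, then from either direction it reaches an edge with $t=0$ through regular corners. Both $t_k$ and $t_{k+1}$ are then $O(\varepsilon_x)$, and the relation holds with $c_k=1$.

It follows that $\pm\delta_k=t_k'\nu_k+O(\varepsilon_x)$, with a common sign and all $t_k'\ge0$. The vectors $t_k'\nu_k$ sum to $O(\varepsilon_x)$. Insert the negative of their sum at its place in the counterclockwise order of directions. The result is a closed polygon whose sides are ordered by direction, so it is convex and its signed area is nonnegative. Thus
$$\mathcal A_x\ge-C(\varepsilon_xD_x^{1/2}+\varepsilon_x^2).\tag{16}$$

In case (a), every edge with $d_e\ne0$ has a regular endpoint. So (13), (15), and (16) give $D(p)\lesssim(D(p)J(p))^{1/2}+J(p)$, and $\mu\lesssim1$.

*Pointed corners.* Number the edges so that their polar angles satisfy $\phi_1<\dots<\phi_\ell\le\phi_1+\pi-\gamma$. Put $\hat g_k=\sum_{l\le k}\hat t_l\nu_l$ and
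$$F(\phi)=\hat g_k\cdot(\cos\phi,\sin\phi),\qquad\phi_k\le\phi\le\phi_{k+1}.$$
The function $F$ is continuous and vanishes at $\phi_1$ and $\phi_\ell$. It solves $F''+F=0$ on each subinterval, and $F'$ jumps by $\hat t_k$ at each interior point $\phi_k$. Since $g\wedge\nu_k=g\cdot\tau_k$, integration by parts gives
$$\hat{\mathcal A}_x=\sum_k\hat t_kF(\phi_k)=\int_{\phi_1}^{\phi_\ell}(F^2-F'^2)\,d\phi.$$
Wirtinger's inequality gives $\int F^2\le(1-\gamma/\pi)^2\int F'^2$. Also, $F^2+F'^2=|\hat g_k|^2$ on the $k$-th subinterval, whose length is at least $\gamma$. Hence
$$-\hat{\mathcal A}_x\gtrsim\sum_k|\hat g_k|^2\gtrsim\sum_k\hat t_k^2 .$$
By (14), $-\mathcal A_x\ge cD_x-C\varepsilon_x^2$. In case (b), summation and (13) give $D(p)\lesssim J(p)$. ∎

## 5 Lower bounds for specific partitions

### 5.1 Too few corners and straight interfaces

Let $N_b$ be the number of substructures that touch $\partial\Omega$.

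**Theorem 8** *Assume (A1)–(A4).*

*(a) If all substructures at some interior corner are floating and have three corners, then $K_{cc}$ is singular.*

*(b) If $K_{cc}$ is nonsingular, then $n_c\ge N-CN_b$.*

*(c) If the interface contains a diameter of a disc in $\Omega$ of radius $R\ge CH$, then $\mu\gtrsim R/H$.*

**Proof.** In case (a), the piecewise affine hat function of that corner lies in $\widetilde W$ and has zero energy.

For (b), consider the vectors of corner values that vanish at all corners of the fixed substructures. They form a space of dimension at least $n_c-CN_b$. If $\Omega_i$ has $k_i$ corners, then $k_i-3$ linear conditions express that its corner values come from an affine function. Adding all angles gives $\sum_i(k_i-2)\le2n_c+CN_b$, so there are at most $2n_c-N+CN_b$ conditions. If $K_{cc}$ is nonsingular, there must be at least as many conditions as dimensions.

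For (c), center the disc at the origin, with the diameter on $y_2=0$. Let $\chi$ be smooth, supported in $B(0,1/2)$, and equal to one on $B(0,1/4)$. Put $f(y)=\chi(y/R)\max(y_2,0)$. Every substructure that meets $B(0,R/2)$ is floating and lies on one side of the diameter. So $f$ is smooth on each substructure, with second derivatives $O(1/R)$.

Let $p_i$ be the affine Taylor polynomial of $f$ at a point of $\Omega_i$. Since $f$ is continuous, $m_e\lesssim H/R$, and only $O(R^2/H^2)$ edges contribute. Thus $J(p)\lesssim1$. On the other hand, $d_e=1$ for at least $cR/H$ edges on the diameter. ∎

**Remark 9** The words "at most one" in Theorem 6(a) cannot be replaced by "at most two". Cut a central row of a regular honeycomb along the line through the midpoints of its common edges. Each resulting pentagon has at most two interior corners that are not regular, and Theorem 8(c) gives $\mu\gtrsim H^{-1}$. The same lower bound applies to any partition of the unit square that satisfies the assumptions and begins with a straight cut through the center.

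### 5.2 Tilings by congruent quadrilaterals

Any simple quadrilateral $Q$ tiles the plane by repeated half-turns about the midpoints of its sides. The tiling has the connectivity of the square grid. Take an $n\times n$ block of tiles, scale it by $H=1/n$, and let $\Omega$ be its union. Then (A1)–(A3) hold for $n\ge3$, with $N=n^2$ and $n_c=(n-1)^2$. In this subsection the constants may depend on $Q$.

**Theorem 10** *Suppose $Q$ has no straight angle, $n$ is sufficiently large, (A4) holds, and the weights are by counts. Then*
$$\kappa\approx\begin{cases}L^2&\text{if $Q$ is not convex},\\ L^2+LH^{-4}&\text{if $Q$ has exactly one pair of parallel sides},\\ L^2+LH^{-2}&\text{for every other convex $Q$, including the square.}\end{cases}$$

**Remark 11** The three cases have coarse matrices of the same size and sparsity pattern. The proof reduces them to a five-point difference operator, which is elliptic for nonconvex $Q$ and hyperbolic for convex $Q$. In the nonconvex case the method is scalable with fewer than $N$ coarse dofs. By Theorem 8(b), this count is asymptotically minimal for corner displacement constraints among partitions with $N_b=o(N)$.

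**Proof of Theorem 10.** All four angles of $Q$ occur at each interior corner, so the nonconvex case follows from Theorem 6(b). Let $Q$ be convex. By Theorem 2, it remains to find the order of $\mu$.

Rescaling and a fixed affine map change $\mu$ only by bounded factors. We may therefore take tiles of unit size, with $Q$ having the vertices
$$(0,0),\quad(a,b-1),\quad(1,0),\quad(a,b),\qquad0<a,b<1.$$
The tiles are $Q+z$ and $Q'+z$ for $z\in\mathbb Z^2$, where $Q'=(a,b)-Q$. Center the block near the origin. Put $c_1=a(1-a)$ and $c_2=b(1-b)$.

One pair of opposite sides is parallel exactly when $a=b$, and the other exactly when $a+b=1$. So $Q$ has parallel sides if and only if $c_1=c_2$, and it is a parallelogram if and only if $a=b=1/2$.

Denote the corner values at $z$ and $z+(a,b)$ by $U(z)$ and $Z(z)$. Let $T_1,T_2$ be the unit shifts on $\ell^2(\mathbb Z^2)$, and set
$$\alpha=1-a+aT_1,\qquad\beta=1-b+bT_2,\qquad\Delta_k=T_k-2+T_k^{-1}.$$
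The four values on a tile come from an affine function exactly when their linear interpolants along the two diagonals agree at the crossing point. The discrepancies on $Q+z$ and $Q'+z$ are
$$f_1=\alpha U-\beta^*Z,\qquad f_2=\beta U-\alpha^*Z.$$
With $\Lambda=\alpha^*\alpha-\beta^*\beta=c_1\Delta_1-c_2\Delta_2$, elimination gives
$$\Lambda U=\alpha^*f_1-\beta^*f_2,\qquad\Lambda Z=\beta f_1-\alpha f_2.\tag{17}$$
The symbol of $\Lambda$ is $\hat\Lambda(\xi,\eta)=-4c_1\sin^2(\xi/2)+4c_2\sin^2(\eta/2)$.

*Upper bounds.* Given $p\in\mathcal P$, let $U,Z$ be the values $\bar p$, extended by zero. Then $\|f_1\|^2+\|f_2\|^2\lesssim J(p)$. The gradient of $p_i$ is determined by its differences along the diagonals, so
$$D(p)\lesssim\sum_{k=1}^2\big(\|(T_k-1)U\|^2+\|(T_k-1)Z\|^2\big)+J(p).\tag{18}$$

We use a lattice version of the commutator argument of Hörmander [9]. Put $X_k=T_k-T_k^{-1}$. Then
$$\Lambda z_1-z_1\Lambda=c_1X_1,\qquad X_1z_1-z_1X_1=T_1+T_1^{-1}.$$
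The operator $X_1$ is skew-symmetric and commutes with $\Lambda$. So, for real $\varphi$ supported in $|z|\le Cn$,
$$c_1\|X_1\varphi\|^2=-\big(\Lambda\varphi,(X_1z_1+z_1X_1)\varphi\big)\lesssim\|\Lambda\varphi\|\big(n\|X_1\varphi\|+\|\varphi\|\big).$$
The one-dimensional Poincaré inequality gives $\|\varphi\|\lesssim n\|X_1\varphi\|$. Arguing in the same way in the second direction, we obtain
$$\|X_1\varphi\|+\|X_2\varphi\|\lesssim n\|\Lambda\varphi\|,\qquad\|\varphi\|\lesssim n^2\|\Lambda\varphi\|.\tag{19}$$
By (17)–(19), $\mu\lesssim n^4$ for every convex $Q$.

If $c_1\ne c_2$, then $\hat\Lambda$ is nonzero at $(\pi,0)$, $(0,\pi)$, and $(\pi,\pi)$. Therefore
$$|e^{\mathrm i\xi}-1|+|e^{\mathrm i\eta}-1|\lesssim|\sin\xi|+|\sin\eta|+|\hat\Lambda(\xi,\eta)|.$$
Parseval's identity and (19) give $\|(T_k-1)\varphi\|\lesssim n\|\Lambda\varphi\|$, so $\mu\lesssim n^2$.

If $Q$ is a parallelogram, map the tiling to the square grid, and let $\partial_1,\partial_2$ be the forward differences there. The discrepancy on a square is $\pm\frac12\partial_1\partial_2\bar p$. The one-dimensional Poincaré inequality gives
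$$D(p)\lesssim\|\partial_1\bar p\|^2+\|\partial_2\bar p\|^2+J(p)\lesssim n^2\|\partial_1\partial_2\bar p\|^2+J(p)\lesssim n^2J(p).$$

*Lower bounds.* Fix a small $\xi>0$ and choose $\eta\in(0,\pi)$ with $\hat\Lambda(\xi,\eta)=0$. Let $\chi\ne0$ be a smooth function with sufficiently small support near the origin, and put
$$\varphi(z)=\chi(z/n)e^{\mathrm i(\xi z_1+\eta z_2)},\qquad U=\beta^*\varphi,\qquad Z=\alpha\varphi.$$
These values vanish on the fixed substructures. Also $f_1=0$ and $f_2=-\Lambda\varphi$, and Taylor expansion of $\chi$ gives $\Lambda\varphi=O(1/n)$ pointwise. Let $p_i$ interpolate the values at three corners of the tile $\Omega_i$. Then $J(p)\lesssim\|\Lambda\varphi\|^2\lesssim1$.

Since $f_1=0$, the interpolation is exact at all four corners of each translate of $Q$. Hence $\Delta_1U(z)$ is the difference between the first components of $\nabla p$ on the two translates of $Q$ that meet at $z$. Moreover,
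$$\Delta_1U=-4\sin^2(\xi/2)\,(1-b+be^{-\mathrm i\eta})\,\varphi+O(1/n),$$
and the coefficient of $\varphi$ is nonzero. Thus $D(p)\gtrsim\|\Delta_1U\|^2\gtrsim n^2$. Taking the real or the imaginary part of $p$ gives $\mu\gtrsim n^2$.

If $Q$ has exactly one pair of parallel sides, take $(\xi,\eta)=(\pi,\pi)$ instead. The coefficient of $\varphi$ is then $-4(1-2b)\ne0$. Both $\hat\Lambda$ and its gradient vanish at this point, so $\Lambda\varphi=O(1/n^2)$ and $J(p)\lesssim n^{-2}$. Hence $\mu\gtrsim n^4$. ∎

### 5.3 Other coarse matrices with the same sparsity

By Theorem 2(i), a change of weights does not restore scalability on squares. The next result also allows other local solvers, coarse basis functions, and coarse matrices.

**Theorem 12** *Let the unit square be divided into $n\times n$ squares, with $n\ge3$ and $H=1/n$, and assume (A4). Let*
$$M=\Psi B^{-1}\Psi^T+M_{\rm loc}$$
*be a symmetric positive definite preconditioner for $S$, where $\mathcal C\Psi=I$ and $\mathcal CM_{\rm loc}=0$. Suppose $B$ is symmetric positive definite and $B_{xy}=0$ unless the corners $x,y$ belong to a common substructure. Then $\kappa\gtrsim H^{-2}$.*

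**Proof.** We have $\mathcal CM\mathcal C^T=B^{-1}$, so Lemma 1 applies. Let $\chi(x)=x_1^2(1-x_1)^2x_2^2(1-x_2)^2$, and define corner values
$$u_\xi(x)=\chi(x)e^{\mathrm i\xi x_1/H}.$$
The matrix $B$ couples only corners with $|x_1-y_1|\le H$. So $q(\xi)=u_\xi^*Bu_\xi$ has the form $q_0+q_1\cos\xi$, and
$$q(\xi)=q(0)\cos^2(\xi/2)+q(\pi)\sin^2(\xi/2)\ge q(\pi)\sin^2(\xi/2).$$

For $\xi=H$, the vector $u_H$ samples the fixed smooth clamped function $\chi(x)e^{\mathrm ix_1}$. Hence $s(u_H)\lesssim1$ by (3).

For $\xi=\pi$, the horizontal second difference of $u_\pi$ at $x$ has modulus at least $2\chi(x)$. The Bramble–Hilbert lemma on the four squares around $x$ then gives
$$s(u_\pi)\gtrsim H^{-2}\sum_x\chi(x)^2\gtrsim H^{-4}.$$
By Lemma 1,
$$\kappa\ge\frac{s(u_\pi)}{q(\pi)}\cdot\frac{q(H)}{s(u_H)}\gtrsim H^{-4}\sin^2(H/2)\gtrsim H^{-2}.\qquad∎$$

## 6 Relation to earlier computational results

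The plate computations in [11, Section 7] use square substructures and report condition numbers that are bounded in $N$. They do not conflict with Theorem 10. Essential conditions are imposed there only on the left and right sides. For $n\ge4$, a continuous piecewise linear hat function of $x_1$, supported on two interior columns, then has zero substructure energy and satisfies all displacement constraints. With those constraints alone, the coarse matrix would be singular. The computations must therefore have used further constraints, presumably the corner rotations, as in Remark 3.

The estimates of this paper are for a fully clamped plate. Clamping is used in the identity (13), and we have not proved Theorem 6 for other boundary conditions.
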